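\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{E}

\title{Age Thresholds for Timely Offloading:\\ A Short Proof Without Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mobile device can keep a monitor up to date by processing status updates itself or by paying a mobile edge cloud (MEC) to process them. Sathyavageeswaran, Yates, Sarwate and Mandayam studied a slotted system with geometric local service, one-slot MEC service and a fixed price per offload. They showed that the long term average of age plus price is minimized by an age threshold that depends on the elapsed service time. Their proof passes through discounted problems and Sennott's existence theorem. In this paper, we give a short, elementary proof of the same theorem that uses neither. One offload restarts the system, so the optimal cost of $n$ slots after a restart is linear in $n$ up to the price of one offload. An optimal threshold policy follows directly from this estimate.
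\end{abstract}

\section{Introduction}

A mobile edge cloud (MEC) lets a device trade money, energy or privacy for faster computation. When the results of the computation are status updates for a monitor, the benefit can be measured by the age of information (AoI)~\cite{kaul}. Sathyavageeswaran et~al.~\cite{source} modeled this tradeoff as a Markov decision process (MDP) with geometric local service and one-slot MEC service. Their main theorem says that some optimal scheduler offloads exactly when the age is at or above a threshold, which depends on how long the current update has been in service.

The MDP has infinitely many states and unbounded costs, so the existence of an optimal stationary policy needs an argument. The proof in~\cite{source}, which follows Hsu et~al.~\cite{hsu}, first finds thresholds for discounted problems, using the convergence of discounted value iteration. It checks the hypotheses of Sennott's theorem~\cite{sennott} in five lemmas, and then uses that theorem to let the discount factor tend to one. We know of no other proof for this model. Among related preemption problems, Banerjee and Ulukus~\cite{banerjee} also work through discounted costs, while Li et~al.~\cite{li} start from average cost optimality equations in continuous time. Threshold rules for systems with a reset action go back to the theory of machine replacement~\cite{derman,ross}.

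In this work, we prove the theorem of~\cite{source} using only backward induction over a finite horizon. We keep the observation of~\cite{source} that a step of dynamic programming preserves monotonicity. The discounted problems, Sennott's theorem and the checking of its hypotheses are replaced by one estimate, obtained by cutting $mn$ slots into blocks in two ways, and one lower limit. The same argument orders the thresholds, which takes a separate proof in~\cite{source}.

The tools themselves are classical. The asymptotics of finite horizon costs in countable MDPs were studied by Hordijk et~al.~\cite{hordijk}. Closest to our method is the work of Gaubert and Gunawardena~\cite[Sec.~2.2 and Lemma~3]{gaubert} on monotone, additively homogeneous maps in finite dimensions, from which we borrow the use of sub- and superadditivity and of a lower limit of recentered iterates. Summing an optimality inequality along a trajectory is also standard~\cite{sennott}. Our contribution is to show that the restart action makes these steps immediate for the offloading problem. We carry out each of them below.

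\section{System Model and Problem Formulation}

\noindent\textbf{Notation.} We write $\mathbb{N}=\{1,2,\ldots\}$, $\mathbb{N}_0=\mathbb{N}\cup\{0\}$ and $\mathcal{S}=\mathbb{N}\times\mathbb{N}_0$. A function on $\mathcal{S}$ is \emph{monotone} if it is non-decreasing in each coordinate.

\subsection{States and Actions}

The model is that of~\cite{source}. A state $s=(a,z)\in\mathcal{S}$ records the age $a$ at the monitor and the number $z$ of slots that the current update has spent at the local server. In each slot the scheduler picks an action $u\in\{0,1\}$. Under $u=0$ the local server works on its update and finishes with probability $\mu\in[0,1]$. Under $u=1$ that update is discarded and the MEC processes a fresh one within the slot. The next state is
\begin{align}
s'=\begin{cases}
(1,0) & \text{if $u=1$},\\
(z+1,0) & \text{w.p. $\mu$ if $u=0$},\\
(a+1,z+1) & \text{w.p. $1-\mu$ if $u=0$}.
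\end{cases}
\end{align}

\subsection{Problem Formulation}

Each offload has price $\lambda\in(0,\infty)$, and a slot costs
\begin{align}
C(s,u)=a+1/2+\lambda u.
\end{align}
Let $S_n$ and $U_n$ be the state and action in slot $n$. The long term average cost of a policy $f$ is
\begin{align}
V_f(s)=\limsup_{N\to\infty}\frac1N
\E_f\left[\sum_{n=1}^{N}C(S_n,U_n)\,\middle|\,S_0=s\right].
\end{align}
We allow policies to be randomized and to depend on the whole past. From a given initial state, each $S_n$ has finitely many possible values, so all expectations below are finite sums.

\section{Finite Horizon Policies}

We first look at schedulers that run for a fixed number of slots.

\subsection{Backward Induction}

For $W\colon\mathcal{S}\to\mathbb{R}$, define
\begin{align}
LW(a,z)&=\mu W(z+1,0)+(1-\mu)W(a+1,z+1),\label{eq:L}\\
TW(a,z)&=a+1/2+\min\{\lambda+W(1,0),\,LW(a,z)\}.\label{eq:T}
\end{align}
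The two terms in the minimum correspond to offloading and to local service. Let $J_n(s)$ be the least expected total cost of $n$ consecutive slots, the first of which is in state $s$. Conditioning on the first slot shows, by induction on $n$, that this minimum is attained and that
\begin{align}
J_0=0,\qquad J_{n+1}=TJ_n.\label{eq:dp}
\end{align}

If $W$ is monotone, then so are $LW$ and $TW$, because raising $a$ or $z$ lowers no argument of $W$ in~\eqref{eq:L}. Hence every $J_n$ is monotone, and
\begin{align}
J_n(s)\ge c_n:=J_n(1,0)\quad\text{for all }s\in\mathcal{S}.\label{eq:best}
\end{align}
Thus, under any policy and given any past, the next $n$ slots have expected cost at least $c_n$.

\subsection{Periodic Restart Policy}

Offloading at regular intervals gives a nearly matching upper bound. Let $g=\sup_{m\ge1}c_m/m$.

\begin{lemma}\label{lem:linear}
The number $g$ is finite, and for all $n\ge0$,
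\begin{align}
ng-\lambda\le c_n\le ng.\label{eq:linear}
\end{align}
\end{lemma}

\begin{proof}
We claim that for $m,n\ge1$,
\begin{align}
n\,c_m\le c_{mn}\le m\,(c_n+\lambda).\label{eq:blocks}
\end{align}
For the left side, cut the $mn$ slots into $n$ blocks of length $m$. By~\eqref{eq:best}, each has expected cost at least $c_m$.

For the right side, cut them into $m$ blocks of length $n$. In each block follow an optimal $n$-slot policy for the state $(1,0)$, but always offload in the last slot. This changes no age within the block, adds at most $\lambda$ to its cost, and starts the next block in $(1,0)$.

Dividing~\eqref{eq:blocks} by $m$ and taking the supremum over $m$ gives $ng\le c_n+\lambda$. The bound $c_n\le ng$ holds by the definition of $g$, and the case $n=0$ is trivial.
\end{proof}

\section{Optimality of Age Thresholds}

We now return to the average cost and show that its minimum is $g$.

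\subsection{Structure of the Optimal Policy}

\begin{definition}[\cite{source}]
A stationary deterministic policy $f\colon\mathcal{S}\to\{0,1\}$ is a \emph{$z$-dependent age threshold policy} if $f(a,z)=1$ implies $f(a+1,z)=1$.
\end{definition}

Such a policy offloads exactly when $a\ge\bar a_z$, where $\bar a_z=\min\{a\colon f(a,z)=1\}$ and $\min\emptyset=\infty$. The following statement contains Theorem~1 of~\cite{source}, together with the ordering of the thresholds given there in Lemma~1.

\begin{theorem}\label{thm:main}
For every $\mu\in[0,1]$ and $\lambda\in(0,\infty)$, there is a $z$-dependent age threshold policy $f^*$ such that
\begin{align}
V_{f^*}(s)=g\le V_f(s)
\end{align}
for all policies $f$ and all $s\in\mathcal{S}$. Its thresholds satisfy $\bar a_0\ge\bar a_1\ge\bar a_2\ge\cdots$.
\end{theorem}

\begin{proof}
By~\eqref{eq:best} and~\eqref{eq:linear}, slots $1,\ldots,N$ have expected cost at least $Ng-\lambda$ under any policy $f$. Hence $V_f(s)\ge g$.

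To construct $f^*$, let
\begin{align}
h_n=J_n-ng,\qquad h(s)=\liminf_{n\to\infty}h_n(s).
\end{align}
For $n\ge1$, \eqref{eq:T}--\eqref{eq:best} give $c_n\le J_n(a,z)\le a+1/2+\lambda+c_{n-1}$. By~\eqref{eq:linear},
\begin{align}
-\lambda\le h_n(a,z)\le a+1/2+\lambda-g.
\end{align}
So $h$ is finite and $h\ge-\lambda$. It is monotone because each $h_n$ is. Define
\begin{align}
f^*(s)=1\iff Lh(s)\ge\lambda+h(1,0).\label{eq:policy}
\end{align}
This rule compares the monotone function $Lh$ with a constant, so $f^*$ is monotone. It is therefore a $z$-dependent age threshold policy, and $\bar a_z$ is non-increasing in $z$.

It remains to bound the cost of $f^*$. Subtracting $ng$ from~\eqref{eq:dp} gives $g+h_{n+1}=Th_n$. For bounded sequences, $\liminf$ is superadditive and commutes with the minimum of two terms. Taking the lower limit at each state thus gives
\begin{align}
g+h\ge Th.\label{eq:ineq}
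\end{align}
By~\eqref{eq:policy}, the action $f^*(s)$ attains the minimum in $Th(s)$. So under $f^*$, inequality~\eqref{eq:ineq} reads
\begin{align}
C(S_n,U_n)\le g+h(S_n)-\E[h(S_{n+1})\mid S_n].
\end{align}
Take expectations given $S_0=s$ and sum over $n=1,\ldots,N$. The sum telescopes, and $h\ge-\lambda$ gives
\begin{align}
\E\left[\sum_{n=1}^{N}C(S_n,U_n)\right]\le Ng+\E[h(S_1)]+\lambda.
\end{align}
Dividing by $N$ and letting $N\to\infty$ shows that $V_{f^*}(s)\le g$.
\end{proof}

\subsection{Truncating the State Space}

To compute a policy, the authors of~\cite{source} force an offload once the age reaches a level $a_{\max}$, and appeal to the limit $a_{\max}\to\infty$. As a byproduct of our construction, an explicit finite level suffices when $\mu<1$.

\begin{corollary}
The policy $f^*$ in~\eqref{eq:policy} offloads whenever $\mu z+(1-\mu)a\ge\lambda$. If $\mu<1$ and $a_{\max}\ge\lambda/(1-\mu)$, then forcing an offload in all states with $a\ge a_{\max}$ leaves the minimum average cost equal to $g$.
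\end{corollary}

\begin{proof}
For $n\ge1$, the function $J_n(a,z)-a$ is monotone by~\eqref{eq:T} and~\eqref{eq:dp}. The same then holds for $h(a,z)-a$, so $h(a,z)\ge h(1,0)+a-1$. Substituting into~\eqref{eq:L} gives
\begin{align}
Lh(a,z)\ge h(1,0)+\mu z+(1-\mu)a,
\end{align}
and the first claim follows from~\eqref{eq:policy}. Forcing offloads only shrinks the set of allowed policies, and by the first claim $f^*$ is still allowed.
\end{proof}

\section{Conclusions and Future Work}

We gave an elementary proof that $z$-dependent age thresholds are optimal in the offloading model of~\cite{source}. It rests on two features of the model: the dynamics preserve the order of the states, and an offload returns the system to its best state at a fixed price. Non-geometric local service can break the first feature, and random MEC latency can break the second. It would be interesting to know which of those systems still admit a proof of this kind.

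\end{document}
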